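# Online Partially Observable Markov Decision Processes under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in a known finite Markovian environment whose state is seen only through a noisy sensor. An oblivious adversary picks a reward function for every step, only the reward collected is revealed, and there are no resets. When the state is visible and the dynamics mix, regret of order $\sqrt T$ is attainable. We determine what remains of this when the state is hidden. For every sensor, mixing suffices for $\tilde{\mathcal O}(T^{2/3})$ regret against all stationary controllers, however much memory they use. For every sensor with finitely many outputs, we find the minimax regret over positive transition kernels, up to factors polynomial in the problem size and $\ln T$. The rate is $\sqrt T$ if some output identifies the state with certainty, and $T^{2/3}$ otherwise. A sensor that misreports the state with probability $\varepsilon$ has rate $\sqrt T+\varepsilon^{1/3}T^{2/3}$. For Gaussian sensors and polylogarithmically many actions, the exponent is $1/2$ if the means are affinely independent and $2/3$ if they are not.

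## 1 Introduction

This paper is about online learning in a partially observable Markov decision process (POMDP) with a known model. At time $t$ the environment is in a hidden state $\mathbf x_t$. The agent reads a noisy observation of it, takes an action $\mathbf a_t$, and is told the number $r_t(\mathbf x_t,\mathbf a_t)$. The reward functions $r_t$ are arbitrary, but fixed before the interaction starts. The agent follows a single trajectory of length $T$. Its regret is the amount by which its expected total reward falls short of that of the best reference policy using the same sensor.

We show that the attainable regret is decided by the sensor. Our algorithm has regret $\tilde{\mathcal O}(T^{2/3})$ for any sensor, provided that each action mixes the state. For a finite sensor, let $u_y$ be the largest probability with which a state emits the symbol $y$, and let $\delta_yu_y$ be the second largest. We prove that the worst-case regret over positive kernels is of order

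$$
\Psi_T(O)=\min_{y}\ \max\left\{\sqrt{T/u_y},\ \delta_y^{1/3}\,T^{2/3}\right\}. \tag{1}
$$

Thus a sensor that erases 99% of the states permits $\sqrt T$ regret, while one that replaces a millionth of them by random states does not. A Gaussian sensor with affinely independent means permits $\sqrt T$ regret, but no finite quantization of it does. Seeing the exact state one step late also forces $T^{2/3}$.

Online learning in mixing MDPs was introduced by Even-Dar et al. (2009), for an agent that sees the whole reward function. Our starting point is the work of Neu et al. (2010), who proved an $\tilde{\mathcal O}(T^{2/3})$ bound for bandit feedback and conjectured that $\sqrt T$ is the right order. Neu et al. (2014) confirmed this. Our hard instances satisfy all the assumptions that these papers place on the dynamics. Hence the earlier exponent becomes the correct one under arbitrarily small symmetric sensor noise.

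Without mixing, $T^{2/3}$ is already known to be necessary for visible states. Dekel et al. (2014) proved this through bandits with switching costs, matching the batching bound of Arora et al. (2012), and Dai et al. (2022) attained the rate for a class of communicating MDPs. Cesa-Bianchi et al. (2026) characterized the effect of switching costs for feedback graphs. In these problems the cost of a switch is part of the model. In ours, mixing removes that cost, and the question is which sensors bring it back. Episodic adversarial MDPs now have minimax bounds even for unknown dynamics (Li and Tsuchiya, 2026), but there the resets make switching free.

Regret bounds for average-reward POMDPs concern a fixed reward function (Azizzadenesheli et al., 2016; Xiong et al., 2022). The closest setting is that of Russo et al. (2025), who obtain $\tilde{\mathcal O}(\sqrt T)$ regret for an unknown positive kernel and a known sensor of full rank. Our lower bound shows that these assumptions do not suffice for adversarial rewards, even if the kernel is known. Arora (2026) treats partially observable games, in the episodic setting. We know of no earlier bandit regret bound against general history-dependent policies for adversarial rewards along one trajectory of a POMDP. Our results are statistical, and we make no claim about running time.

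Section 2 defines the problem and Section 3 collects the assumptions. Section 4 contains the algorithm and the theorems. The proofs are in Section 5, apart from two constructions left to the Appendix.

## 2 Problem definition

A POMDP has a state space $\mathcal X=\{1,\dots,S\}$ with $S\ge2$, a finite action set $\mathcal A$, a kernel $P(x'|x,a)$, an initial distribution $P_0$ and a *sensor* $O$. The sensor is a family of densities $O(\cdot|x)$ on a standard Borel space $\mathcal Y$, with respect to a common measure. We write $d=S|\mathcal A|$ and use boldface for random variables.

Distributions over $\mathcal X$ are row vectors, $e_x$ is the point mass at $x$, and $P^a$ is the transition matrix of action $a$. If the state has *prior* $p$, the observation has distribution $pO$. The *belief* after observing $y$ is the distribution $B(p,y)$ proportional to $p(x)O(y|x)$.

### 2.1 Online learning in POMDPs

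The agent knows $P$, $P_0$, $O$ and the horizon $T\ge2$. It does not know the functions $r_t:\mathcal X\times\mathcal A\to[0,1]$. At time $t$ it observes $\mathbf y_t\sim O(\cdot|\mathbf x_t)$, chooses $\mathbf a_t$, and receives and observes $r_t(\mathbf x_t,\mathbf a_t)$. Then $\mathbf x_{t+1}\sim P(\cdot|\mathbf x_t,\mathbf a_t)$. Its expected total reward is $\hat R_T$.

A *policy* chooses $\mathbf a_t$, possibly at random, from $(\mathbf y_1,\mathbf a_1,\dots,\mathbf y_t)$. To cover controllers in steady state, we let each reference policy have its own initial prior. This may be $P_0$, or any other prior, possibly random and shown to the policy. Let $m^\pi_t$ be the law of $(\mathbf x_t,\mathbf a_t)$ under $\pi$. The regret against a class $\Pi$ is

$$
\hat L_T=\sup_{\pi\in\Pi}R^\pi_T-\hat R_T,\qquad R_T^\pi=\sum_{t=1}^T\langle m_t^\pi,r_t\rangle .
$$

Let $\Pi_0$ be a smallest subset of $\Pi$ such that each $\pi\in\Pi$ has some $\pi'\in\Pi_0$ with $\sum_t\|m^\pi_t-m_t^{\pi'}\|_1\le1$. Our bounds depend on the class through

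$$
H=1+\ln|\Pi_0| .
$$

There are three main examples. The last two use the fact that an $\epsilon$-separated subset of a $d$-dimensional unit ball has at most $(3/\epsilon)^d$ points.

- For a finite class of arbitrary policies, $H\le1+\ln|\Pi|$.
- Call $\pi$ *stationary* if $m_t^\pi$ does not depend on $t$. This covers every finite-state controller in steady state, whatever its size. For the class of all stationary policies, $H\le1+d\ln(3T)$.
- For all memoryless policies $\pi(a|y)$ started from $P_0$, $H\le1+d\ln(3T^2)$. Indeed, changing the induced action distribution in every state by at most $T^{-2}$ in 1-norm changes $m_t^\pi$ by at most $t/T^2$.

## 3 Assumptions

Each result states which of the following assumptions it uses.

**Assumption A1** *There is a $\tau\ge1$ such that $\|(b-b')P^a\|_1\le e^{-1/\tau}\|b-b'\|_1$ for all actions $a$ and distributions $b,b'$.*

This is the mixing assumption of Neu et al. (2010), required only of constant actions.

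**Assumption A2** *There is a $\beta>0$ such that $P(x'|x,a)\ge\beta$ for all $x,a,x'$.*

This is the usual assumption in average-reward POMDP learning (Xiong et al., 2022; Russo et al., 2025). It implies A1 for any $\tau\ge1/\beta$, and under A2 we always take $\tau=\beta^{-2}$. It also places every prior after time 1 in the set $\mathcal Q=\{p:\min_xp(x)\ge\beta\}$.

The last assumption asks that the sensor can produce nearly the same belief from every prior.

**Assumption A3** *The sensor has a $(u,\delta)$-anchor. This consists of a label set $\Xi$, a distribution $\nu$ on it, and one-to-one maps $\psi_p:\Xi\to\mathcal Y$, jointly measurable in $p\in\mathcal Q$ and the label. If $\nu_p$ is the image of $\nu$ under $\psi_p$, then for all $p,p'\in\mathcal Q$ and $\xi\in\Xi$,*

$$
u\,\nu_p\le pO,\qquad \|B(p,\psi_p(\xi))-B(p',\psi_{p'}(\xi))\|_1\le\delta .
$$

We shall use two anchors.

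*Finite sensors.* Discard the symbols that no state emits, and fix a symbol $y$. Every $p\in\mathcal Q$ gives it probability at least $\beta u_y$. Also, $B(p,y)$ puts mass at least $1-\delta_y/\beta$ on a fixed state maximizing $O(y|\cdot)$. So a single label mapped to $y$ is a $(\beta u_y,2\delta_y/\beta)$-anchor.

*Gaussian sensors.* Let $O(\cdot|x)=\mathcal N(\mu_x,I)$ with affinely independent means. There are vectors $\vartheta_p$, continuous in $p$, with $\langle\vartheta_p,\mu_x-\mu_1\rangle=\ln(p(x)/p(1))$ for all $x$. Let $\nu$ be uniform on the unit cube and set $\psi_p(\xi)=\xi-\vartheta_p$. Then $B(p,\psi_p(\xi))(x)$ is proportional to $\exp(\langle\xi,\mu_x\rangle-\|\mu_x\|_2^2/2)$, which does not involve $p$. Gaussian densities are bounded below on compact sets, so this is a $(u,0)$-anchor for some $u>0$ depending only on $O$ and $\beta$.

## 4 Learning in online POMDPs under bandit feedback

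We first define what it means to pass cheaply from one policy to another. We then recall the fully observed case, describe the algorithm and state the results.

### 4.1 Preliminaries

Set

$$
N=\lceil4\tau\ln(ST)\rceil ,
$$

so that $N\ge5\tau$. We assume $N\le T$, since otherwise our upper bounds are trivial. The agent maintains the filter

$$
\mathbf b_1=B(P_0,\mathbf y_1),\qquad \mathbf b_{t+1}=B(\mathbf b_tP^{\mathbf a_t},\mathbf y_{t+1}), \tag{2}
$$

which ignores the rewards.

Time is cut into *segments*. A segment opens at a time $s$, after $\mathbf y_s$ has been seen, with *starting data* $\zeta=(s,b,\xi)$. Here $b=\mathbf b_s$, and $\xi$ is a label left by the previous segment (blank if $s=1$).

A *plan* is a rule for running one segment. It may use $\zeta$, later observations and private randomness, but no rewards. It first chooses $\mathbf a_s$. At each later time $t$ it sees $\mathbf y_t$, computes a number $\mathbf q_t\le1/(2N)$, and tosses a fresh coin with this probability of heads. On tails it chooses $\mathbf a_t$. On heads it stops and leaves a label, and the next segment opens at time $t$. We write $\mathbf s'$ for the stopping time, $\boldsymbol\zeta'$ for the next starting data, and $\mathbf R$ for the reward collected at times $s,\dots,\mathbf s'-1$. For the analysis we put $r_t=0$ for $t>T$ and let the last segment run to its end.

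Suppose that a plan is assigned to each $\pi\in\Pi_0$ and each $\zeta$ with $s\le T$. The *nominal* probability $\mathbb P^\pi_\zeta$ and expectation $\mathbb E^\pi_\zeta$ refer to running this plan with $\mathbf x_s\sim b$. We call the assignment an *$(h,c,c_0)$-scheme* if it has the following two properties.

**(S1)** Under every $\mathbb P_\zeta^\pi$, the length $\mathbf s'-s$ is geometric on $\{1,2,\dots\}$ with parameter $h$.

**(S2)** For every reward sequence and $\pi\in\Pi_0$ there is a function $F^\pi$ of the starting data, with $|F^\pi|\le2T$, such that $F^\pi\ge R_T^\pi-c_0$ when $s=1$, $F^\pi\le0$ when $s>T$, and

$$
\mathbb E_\zeta^\pi[\mathbf R]+\mathbb E_\zeta^{\pi'}[F^\pi(\boldsymbol\zeta')]\ge F^\pi(\zeta)-c\qquad\text{for all }\pi'\in\Pi_0\text{ and }s\le T .
$$

One may read $F^\pi$ as the reward that $\pi$ has yet to earn. A scheme then allows changes of policy at rate $h$ and at price $c$ each.

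### 4.2 A previous result for the fully observed setting

Neu et al. (2010) run a bandit algorithm in each state and estimate rewards by importance weighting. They wait $N$ steps before using an estimate, which makes the importance weights computable. Three things go wrong when the state is hidden.

First, the agent cannot tell which state produced a reward. Second, it may have to pay for alternating between policies. With a visible state, any mixture of stationary policies is matched by one quickly mixing policy. With a hidden state, different policies may hold disjoint sets of beliefs. Third, rewards carry information about the state, through a likelihood that only the adversary knows. An agent that acts on its rewards therefore loses track of the true posterior.

We handle the first difficulty by linear regression and the second by constructing schemes. For the third we adapt the delay of Neu et al., now in order to let the filter forget.

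### 4.3 The algorithm

Let $M=\lceil2h^{-1}\ln T\rceil$. For a segment with starting data $\zeta$, let $I=\{s,\dots,s+M-1\}$. For $t\in I$ and a distribution $\theta$ on $\Pi_0$, define column vectors and matrices

$$
\phi_t^\pi(x,a)=\mathbb P^\pi_\zeta[\mathbf x_t=x,\ \mathbf a_t=a,\ t<\mathbf s'],\qquad \Sigma_t(\theta)=\sum_\pi\theta(\pi)\,\phi_t^\pi(\phi_t^\pi)^\top .
$$

These are determined by the model. Let $U_t$ be the span of the $\phi_t^\pi$, and let $\theta^\circ$ maximize $\sum_{t\in I}\ln\det(\Sigma_t(\theta)|_{U_t})$. As in Kiefer and Wolfowitz (1960), the derivative of this objective towards any point mass is nonpositive at $\theta^\circ$. With $^+$ denoting the pseudoinverse, this says that

$$
\sum_{t\in I}(\phi_t^\pi)^\top\Sigma_t(\theta^\circ)^+\phi_t^\pi\le\sum_{t\in I}\dim U_t\le dM\qquad\text{for all }\pi\in\Pi_0. \tag{3}
$$

The reward at time $t$ is *retained* if $t+N<\mathbf s'$. Other rewards are never used. The end of a segment is random, so we can correct for this loss by setting

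$$
\mathbf z_t=\frac{r_t(\mathbf x_t,\mathbf a_t)}{\prod_{j=t+1}^{t+N}(1-\mathbf q_j)}\quad\text{if }t+N<\mathbf s',\qquad \mathbf z_t=0\quad\text{otherwise}. \tag{4}
$$

If the policy $\boldsymbol\pi$ of the segment was drawn from $\theta$, we estimate the reward of each $\pi$ by

$$
\hat{\mathbf G}(\pi)=\sum_{t\in I}K_t(\pi,\boldsymbol\pi)\,\mathbf z_t,\qquad K_t(\pi,\pi')=(\phi_t^\pi)^\top\Sigma_t(\theta)^+\phi_t^{\pi'} . \tag{5}
$$

This is the linear bandit estimate of Dani et al. (2008) and Bubeck et al. (2012), applied separately at each time.

**Algorithm 1** Algorithm for the online bandit POMDP.

Take an $(h,c,c_0)$-scheme. Set $\eta=\sqrt{H/(dMT)}$ and $\gamma=2\eta dM$, and let $\mathbf w_1$ be uniform on $\Pi_0$. (If $\gamma>1/2$, act arbitrarily.) For segments $k=1,2,\dots$, with starting data $\boldsymbol\zeta_k$ and opening time $\mathbf s_k$:

1. Compute the vectors $\phi^\pi_t$ and the distribution $\theta^\circ$.
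2. Draw $\boldsymbol\pi_k$ from $\boldsymbol\theta_k=(1-\gamma)\mathbf w_k+\gamma\theta^\circ$.
3. Run the plan for $(\boldsymbol\pi_k,\boldsymbol\zeta_k)$ until it stops.
4. Compute $\hat{\mathbf G}_k$ from (4) and (5), with $\theta=\boldsymbol\theta_k$.
5. Let $\mathbf w_{k+1}$ be the distribution proportional to $\mathbf w_k(\pi)e^{\eta\hat{\mathbf G}_k(\pi)}$.

### 4.4 Main results

Below, $C$ denotes a universal constant. The first theorem asks nothing of the sensor.

**Theorem 1.** *Under A1, for any sensor and any class $\Pi$, Algorithm 1 with a suitable scheme satisfies*

$$
\hat L_T\le C\left(\tau^2dH\ln^2(ST)\right)^{1/3}T^{2/3}.
$$

**Theorem 2.** *Under A2 and A3, for any class $\Pi$, Algorithm 1 with a suitable scheme satisfies*

$$
\hat L_T\le C\,\frac{\ln(ST)}{\beta}\sqrt{\frac{dHT}{u}}+C\left(\frac{\delta\,dH\ln T}{\beta^2}\right)^{1/3}T^{2/3}.
$$

Our main result is that Theorem 2 gives the right rate for every finite sensor.

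**Theorem 3.** *Let $O$ be a sensor with $Y$ symbols, and let $\Psi_T(O)$ be given by (1).*

*(a) For every kernel satisfying A2 and every class $\Pi$, some agent has*

$$
\hat L_T\le C\beta^{-3/2}\sqrt{dH}\,\ln(ST)\ \Psi_T(O).
$$

*(b) There is a POMDP with sensor $O$ and at most $2Y$ actions, satisfying A2 with $\beta=1/(2S)$, and a class of two deterministic memoryless policies, with the following property. For every $T\ge2$ and every agent, some reward sequence gives*

$$
\hat L_T\ge\frac{\Psi_T(O)}{C\,S^{1/3}\,Y\ln^{3/2}T}-1 .
$$

The two policies in (b) become stationary when their initial priors are changed, and this alters their total rewards by at most one. So for the class of all stationary policies, (a) and (b) agree up to a polynomial in $S$, $Y$ and $\ln T$.

For a fixed sensor, $\Psi_T(O)=\Theta(\sqrt T)$ if some symbol is emitted by exactly one state, and $\Psi_T(O)=\Theta(T^{2/3})$ otherwise. The bounds are uniform in the sensor, so they also describe the passage between these regimes. For fixed $S$:

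| Sensor | Order of $\Psi_T$ |
|---|---|
| Reports a uniformly chosen wrong state with probability $\varepsilon\le1/2$ | $\sqrt T+\varepsilon^{1/3}T^{2/3}$ |
| Reports the state with probability $u$, and a blank otherwise | $\min\{\sqrt{T/u},\,T^{2/3}\}$ |

With continuous observations, $\sqrt T$ regret no longer requires certainty about the state.

**Theorem 4.** *Let $O(\cdot|x)=\mathcal N(\mu_x,I)$. The implied constants below depend only on $O$ and $\beta$.*

*(a) If the means are affinely independent, then under A2 some agent has $\hat L_T=\mathcal O(\sqrt{dHT}\ln T)$.*

*(b) Otherwise, for each $T$ there is a POMDP with sensor $O$ and $\mathcal O((\ln T)^{(S-1)/2})$ actions, satisfying A2 with $\beta=1/(2S)$, in which every agent has worst-case regret at least $T^{2/3}e^{-\mathcal O(\sqrt{\ln T})}-1$ against two deterministic memoryless policies.*

The upper bounds rest on three propositions.

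**Proposition 1.** *Under A1, Algorithm 1 with an $(h,c,c_0)$-scheme satisfies*

$$
\hat L_T\le37\sqrt{dHT\ln T/h}+2chT+c_0+5 .
$$

**Proposition 2.** *Under A1, an $(h,3\tau N,0)$-scheme exists for every $0<h\le1/(2N)$.*

**Proposition 3.** *Under A2 and A3, an $(h,2\delta/\beta^2,4/\beta^2)$-scheme exists for every $0<h\le u/(2N)$.*

To combine them, put $J=dH\ln T$, let $h_0$ be the largest admissible $h$, and choose $h=\min\{h_0,(J/(c^2T))^{1/3}\}$. Proposition 1 gives

$$
\hat L_T\le37\sqrt{JT/h_0}+39(cJ)^{1/3}T^{2/3}+c_0+5 .
$$

For Proposition 2 we have $1/h_0\le c$. We may assume $cJ\le T$, as Theorem 1 is otherwise trivial. Then $\sqrt{JT/h_0}\le(cJ)^{1/3}T^{2/3}$, which proves Theorem 1. For Proposition 3 we have $c_0\le N\le\sqrt{NT}$, which proves Theorem 2. The two anchors of Section 3 then give Theorems 3(a) and 4(a).

For the lower bounds, fix priors $p_0,p_1$ of full support, and let $\mathcal B_i$ be the set of beliefs $B(p_i,y)$. Fix *tests* $v_1,\dots,v_n\in[-1,1]^S$. Let $\operatorname{sg}(b)\in\{-1,1\}^n$ list the signs of the numbers $\langle v_j,b\rangle$, with zero counted as positive. We say that $b\in\mathcal B_i$ is *$\lambda$-separated* if for every $b'\in\mathcal B_{1-i}$ there is a $j$ with

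$$
\operatorname{sg}_j(b')\ne\operatorname{sg}_j(b)\quad\text{and}\quad|\langle v_j,b\rangle|\ge\lambda .
$$

Consider the POMDP and the two policies given by

$$
\mathcal A=\{(i,\operatorname{sg}(b)):i\in\{0,1\},\,b\in\mathcal B_i\},\qquad P(\cdot|x,(i,\sigma))=p_i,\qquad P_0=p_0,
$$
$$
\pi_i(y)=\big(i,\operatorname{sg}(B(p_i,y))\big). \tag{6}
$$

An action selects the next prior and reports on the current belief.

**Proposition 4.** *Let $0<\lambda\le1$ and $\upsilon\ge0$. Suppose that for $i=0,1$ and $\mathbf y\sim p_iO$, the belief $B(p_i,\mathbf y)$ is $\lambda$-separated with probability at least $1-\upsilon$. Put $\ell=\lfloor\log_2T\rfloor+1$. Then in the POMDP (6), every agent has worst-case regret against $\{\pi_0,\pi_1\}$ at least*

$$
\frac{\Phi}{128\,\ell^{3/2}}-\frac12,\qquad\text{where }\Phi=\min\left\{\sqrt{T/\upsilon},\ (\lambda/n)^{1/3}T^{2/3}\right\}.
$$

*This holds even if the agent is shown $\mathbf x_t$ after choosing $\mathbf a_t$.*

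Appendix A constructs the tests that yield Theorems 3(b) and 4(b).

As a simpler example, suppose that the likelihood ratios of the sensor are bounded, as for any locally differentially private sensor. We can choose the priors so that $b(1)\le1/4$ on $\mathcal B_0$ and $b(1)\ge3/4$ on $\mathcal B_1$. The single test $\langle v,b\rangle=b(1)-1/2$ then forces regret $\tilde\Omega(T^{2/3})$ with two actions. With an uninformative sensor, the last sentence of the proposition gives the same bound for an MDP whose state arrives one step late.

## 5 Analysis

### 5.1 General tools

Throughout this subsection A1 holds, and $D$ denotes relative entropy. The first lemma is the forgetting argument of Boyen and Koller (1998).

**Lemma 1.** *For all beliefs $b,b'$, priors $p,p'$ and actions $a$,*

$$
D(bP^a\|b'P^a)\le e^{-1/\tau}D(b\|b'),\qquad \mathbb E_{\mathbf y\sim pO}\,D\big(B(p,\mathbf y)\|B(p',\mathbf y)\big)\le D(p\|p').
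$$

*Proof.* A stochastic matrix that contracts the 1-norm distance between distributions by some factor contracts relative entropy by the same factor (Cohen et al., 1993). This is the first claim. By the chain rule, the expectation in the second claim equals $D(p\|p')-D(pO\|p'O)$. □

We next show that the filter stays accurate although the agent acts on rewards. Let $\mathcal F_t$ be generated by $\mathbf y_1,\mathbf a_1,\dots,\mathbf y_t$, the agent's random draws up to and including the coin at time $t$, and the retained rewards of the segments closed by then. Let $\mathbf b_t^*$ be the conditional law of $\mathbf x_t$ given $\mathcal F_t$.

**Lemma 2.** *Under Algorithm 1, $\mathbb E\|\mathbf b_t^*-\mathbf b_t\|_1\le1/(2T^2)$ for all $t\le T$.*

*Proof.* Write $D_t=\mathbb E\,D(\mathbf b_t^*\|\mathbf b_t)$. Every reward included in $\mathcal F_t$ was received before time $t-N$. In particular, $D_t=0$ for $t\le N+1$.

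For larger $t$, put $t_0=t-N$ and $\mathcal G_j=\mathcal F_j\vee\sigma(\mathbf x_1,\dots,\mathbf x_{t_0})$ for $t_0\le j\le t$. All rewards received before $t_0$ are $\mathcal G_{t_0}$-measurable. So the step from $\mathcal G_j$ to $\mathcal G_{j+1}$ adds only $\mathbf y_{j+1}$, fresh random draws, and an action that is conditionally independent of $\mathbf x_j$. Hence the conditional laws $\mathbf c_j$ of $\mathbf x_j$ given $\mathcal G_j$ follow the recursion (2), starting from $e_{\mathbf x_{t_0}}$.

Now $\mathbf b^*_t=\mathbb E[\mathbf c_t|\mathcal F_t]$. Convexity of $D$ and Lemma 1 give

$$
D_t\le\mathbb E\,D(\mathbf c_t\|\mathbf b_t)\le e^{-N/\tau}\,\mathbb E\ln\frac1{\mathbf b_{t_0}(\mathbf x_{t_0})}\le e^{-N/\tau}(\ln S+D_{t_0}).
$$

The last step writes the cross-entropy as the entropy of $\mathbf b^*_{t_0}$ plus a relative entropy. By induction, $D_t\le2(ST)^{-4}\ln S$. Pinsker's and Jensen's inequalities bound the expected distance by $2\sqrt{\ln S}/(ST)^2\le1/(2T^2)$. □

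The next two lemmas show that the agent can catch up with any policy from any belief. This plays the role of the switching procedure of Chandrasekaran and Tewari (2023), which needs visible states.

**Lemma 3.** *Let $f_1,\dots,f_T$ be reward functions with values in $[0,1]$. Let $V_t(b)$ be the supremum, over policies, of the expected reward from time $t$ on when the belief at time $t$ is $b$. Then $V_t(b)-V_t(b')\le3\tau N-2$ for all $t,b,b'$.*

*Proof.* Put $V_t=0$ for $t>T$, and let $\omega\le T$ be the supremum of all these differences. Each $V_t$ is a supremum of linear functions with coefficients in $[0,T]$, so it is $T/2$-Lipschitz in the 1-norm. Let $\alpha=1-e^{-1/\tau}\ge1/(2\tau)$.

Fix $t,b,b'$ and a deterministic policy starting at time $t$, with first action $a$. By A1 there is a distribution $p^\circ$ such that both $bP^a$ and $b'P^a$ dominate $\alpha p^\circ$. Continue the policy from each of the three priors $bP^a$, $b'P^a$ and $p^\circ$. Let $Q,Q',Q^\circ$ be the resulting laws of $w=(y_{t+1},\dots,y_{t+N+1})$, and let $b_w,b_w',b_w^\circ$ be the beliefs after $w$. By linearity in the prior, both $Q$ and $Q'$ dominate $\alpha Q^\circ$.

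Write $V=V_{t+N+1}$. The policy earns at most $N+1+\mathbb E_QV(b_w)$ from $b$, while $V_t(b')\ge\mathbb E_{Q'}V(b'_w)$. Splitting off the common part $\alpha Q^\circ$ bounds the difference by

$$
N+1+(1-\alpha)\omega+\frac{\alpha T}2\,\mathbb E_{Q^\circ}\big[\|b_w-b_w^\circ\|_1+\|b'_w-b_w^\circ\|_1\big].
$$

The relative entropy of $p^\circ$ with respect to either of the other priors is at most $\ln(1/\alpha)\le\ln(2T)$. By Lemma 1 and Pinsker's inequality, each of the two expected distances is at most $\sqrt{2e^{-N/\tau}\ln(2T)}\le1/T$.

Taking suprema gives $\omega\le N+1+(1-\alpha)\omega+\alpha$. Therefore $\omega\le2\tau(N+1)+1\le3\tau N-2$. □

**Lemma 4.** *For every reference policy $\pi$, time $s$ and belief $b$, there is a policy starting from $b$ at time $s$ whose state-action laws $m_t$ satisfy*

$$
\sum_{t=s}^T\langle m_t^\pi-m_t,f_t\rangle\le3\tau N
$$

*simultaneously for all $f_s,\dots,f_T$ with values in $[0,1]$.*

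*Proof.* The sequences $(m_t)$ attainable from $b$ form a bounded convex set in finite dimension. For fixed $f$, conditioning on the history of $\pi$ shows that $\sum_{t\ge s}\langle m_t^\pi,f_t\rangle\le\sup_{b'}V_s(b')$. So by Lemma 3, the infimum of the left side over attainable sequences is at most $3\tau N-2$.

By the minimax theorem, one point in the closure of the attainable set satisfies this bound for all $f$. An attainable point nearby loses at most 1. To make the choice measurable in $b$, use the policy chosen for the nearest point of a finite $1/T$-net of beliefs. This loses at most 1 more. □

Lemma 4 also shows that the exponent $2/3$ is caused by bandit feedback. If $r_t$ is revealed in full, run a lazy expert algorithm (Kalai and Vempala, 2005) on the gains $\langle m^\pi_t,r_t\rangle$. Its choices are independent of the trajectory, and each switch costs at most $3\tau N$. The regret is then $\mathcal O(\sqrt{\tau NHT})$ for every sensor.

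### 5.2 Proof of Proposition 1

If $\gamma>1/2$, then $T<4\sqrt{dMHT}$ and the bound is trivial. Otherwise $T\ge16dMH$, which gives $1/\eta\le T/4$ and $hT\ge16$.

Let $\mathbf k_T$ be the number of segments opened by time $T$. All sums over $k$ run to $\mathbf k_T$. Write $\mathbb E_k=\sum_\pi\boldsymbol\theta_k(\pi)\mathbb E^\pi_{\boldsymbol\zeta_k}$.

Given $\mathcal F_s$, a segment opened at time $s$ differs from its nominal law only in that $\mathbf x_s$ has law $\mathbf b_s^*$ instead of $\mathbf b_s$. Suppose that $\mathbf X_k$ is determined by $\mathcal F_{\mathbf s_k}$ and the run of segment $k$, and that $|\mathbf X_k|\le X$. Summing Lemma 2 over the possible opening times gives

$$
\Big|\,\mathbb E\sum_k(\mathbf X_k-\mathbb E_k\mathbf X_k)\Big|\le\frac{X}{2T}. \tag{7}
$$

Apply this first to $\mathbb I\{\mathbf s_{k+1}\le T\}-h(\min\{\mathbf s_{k+1},T\}-\mathbf s_k)$. These variables are bounded by $T$, have nominal mean zero by (S1), and sum to $\mathbf k_T-1-h(T-1)$. Hence

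$$
\mathbb E\,\mathbf k_T\le hT+3/2\le2hT. \tag{8}
$$

We turn to the estimates. In segment $k$, put $G_k(\pi)=\sum_{t\in I}\langle\phi_t^\pi,r_t\rangle$. By (S1),

$$
0\le G_k(\pi)\le1/h,\qquad 0\le\mathbb E^\pi_{\boldsymbol\zeta_k}[\mathbf R]-G_k(\pi)\le T(1-h)^M\le1/T. \tag{9}
$$

The coins are fresh. So each factor $\mathbb I\{\text{tails at time }j\}/(1-\mathbf q_j)$ has mean one given everything before the toss, including the hidden states. Removing these factors from (4) one at a time, starting with the last, gives $\mathbb E^\pi_{\boldsymbol\zeta_k}\mathbf z_t=\langle\phi_t^\pi,r_t\rangle$. Since $\phi_t^\pi$ lies in the range of $\Sigma_t(\boldsymbol\theta_k)$, it follows that

$$
\mathbb E_k\hat{\mathbf G}_k(\pi)=G_k(\pi). \tag{10}
$$

As $\mathbf q_j\le1/(2N)$, we have $0\le\mathbf z_t\le2\,\mathbb I\{t<\mathbf s'\}$. By (3), $\sum_tK_t(\pi,\pi)\le dM/\gamma$ for every $\pi$. The Cauchy–Schwarz inequality then gives $|\hat{\mathbf G}_k(\pi)|\le2dM/\gamma=1/\eta$.

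Moreover, $\sum_{\pi,\pi'}\boldsymbol\theta_k(\pi)\boldsymbol\theta_k(\pi')K_t(\pi,\pi')^2=\dim U_t\le d$, and $\mathbf w_k\le2\boldsymbol\theta_k$. Applying Cauchy–Schwarz to the $M$ terms of (5), we get

$$
\mathbb E_k\langle\mathbf w_k,\hat{\mathbf G}_k^2\rangle\le2M\sum_{t\in I}4d(1-h)^{t-\mathbf s_k}\le8dM/h. \tag{11}
$$

Fix $\pi\in\Pi_0$. Let $\mathbf R_k$ be the reward of segment $k$, and define

$$
\mathbf E_k=\hat{\mathbf G}_k(\pi)-\langle\mathbf w_k,\hat{\mathbf G}_k\rangle-\eta\langle\mathbf w_k,\hat{\mathbf G}_k^2\rangle,\qquad \mathbf X_k=F^\pi(\boldsymbol\zeta_k)-F^\pi(\boldsymbol\zeta_{k+1})-\mathbf R_k-\mathbf E_k .
$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, the update gives $\eta\mathbf E_k\le\ln(\mathbf w_{k+1}(\pi)/\mathbf w_k(\pi))$, as in Auer et al. (2002). Thus $\sum_k\mathbf E_k\le H/\eta$ on every trajectory. Telescoping and using (S2),

$$
\mathbb E\sum_k\mathbf X_k\ge R_T^\pi-c_0-\hat R_T-H/\eta .
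$$

In the other direction, (S2) and (9)–(11) give

$$
\begin{aligned}
\mathbb E_k\big[F^\pi(\boldsymbol\zeta_k)-F^\pi(\boldsymbol\zeta_{k+1})\big]&\le G_k(\pi)+c+1/T,\\
\mathbb E_k\mathbf R_k&\ge\langle\mathbf w_k,G_k\rangle-\gamma/h,\\
\mathbb E_k\mathbf E_k&\ge G_k(\pi)-\langle\mathbf w_k,G_k\rangle-8\eta dM/h .
\end{aligned}
$$

So $\mathbb E_k\mathbf X_k\le c+1/T+10\eta dM/h$. Also $|\mathbf X_k|\le6T$. By (7) and (8),

$$
R_T^\pi-\hat R_T\le\frac H\eta+20\eta dMT+2chT+c_0+4=21\sqrt{dMHT}+2chT+c_0+4 .
$$

Passing from $\Pi_0$ to $\Pi$ adds at most 1, and $M\le3h^{-1}\ln T$. □

### 5.3 Proof of Proposition 2

The plan for $(\pi,\zeta)$ follows the policy of Lemma 4, uses $\mathbf q_t=h$, and leaves a blank label. Then (S1) holds, and the stopping time is independent of the run of that policy.

Put $F^\pi(\zeta)=\sum_{t\ge s}\langle m_t^\pi,r_t\rangle$ and $f_t=(1-h)^{t-s}r_t$. For any $\pi'$,

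$$
F^\pi(\zeta)-\mathbb E_\zeta^{\pi'}F^\pi(\boldsymbol\zeta')=\sum_{t\ge s}\langle m_t^\pi,f_t\rangle\le\sum_{t\ge s}\langle m_t,f_t\rangle+3\tau N=\mathbb E_\zeta^\pi[\mathbf R]+3\tau N .
$$

The other requirements of (S2) are immediate. □

### 5.4 Proof of Proposition 3

We need a switching cost that vanishes with the distance between beliefs. The first step is a classical property of positive kernels (see Cappé et al., 2005, Chapter 4).

**Lemma 5.** *Assume A2. Let two filters start at time $t_0$ from priors $p,\tilde p\in\mathcal Q$ and process the same actions and observations. Their beliefs at time $t\ge t_0$ are within distance $(1-\beta)^{t-t_0}\min\{2,\|p-\tilde p\|_1/\beta\}$ in the 1-norm.*

*Proof.* Fix the actions, and let $\Lambda_j(x)$ be the likelihood of $y_j,\dots,y_t$ given $x_j=x$. Conditionally on these observations, the states form a Markov chain. Its initial law is proportional to $p(x)\Lambda_{t_0}(x)$, and its kernels are proportional to $P(x'|x,a_j)\Lambda_{j+1}(x')$.

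The kernels do not depend on $p$. Each of their rows dominates $\beta\Lambda_{j+1}/\|\Lambda_{j+1}\|_1$, so each kernel contracts distances by $1-\beta$. The initial laws for $p$ and $\tilde p$ differ by at most

$$
\frac{2\sum_x|p(x)-\tilde p(x)|\Lambda_{t_0}(x)}{\sum_xp(x)\Lambda_{t_0}(x)}\le\frac{2\|p-\tilde p\|_\infty}{\beta}\le\frac{\|p-\tilde p\|_1}{\beta}.\qquad\square
$$

In the next lemma the agent simulates a *virtual* run of a policy, and merges its hidden state with the real one without seeing the latter.

**Lemma 6.** *Assume A2 and let $\mathbf x_s\sim b$. Take an observable history of a policy $\pi$, ending with the observation at time $s$, whose belief is $\tilde b$. Put $\Delta=\|b-\tilde b\|_1$. Without using rewards, the agent can maintain a virtual run and play its actions, so that:*

*(i) the virtual run has exactly the law of $\pi$ continued from the given history;*

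*(ii) the expected number of times $t>s$ with $\tilde{\mathbf x}_t\ne\mathbf x_t$ is at most $\Delta/(2\beta^2)$;*

*(iii) the real and virtual filters satisfy $\sum_{t>s}\mathbb E\|\mathbf b_t-\tilde{\mathbf b}_t\|_1\le3\Delta/\beta^2$.*

*Proof.* The agent always draws its action from $\pi$ applied to the virtual history. To *merge at time $t_0$* means to set $\tilde{\mathbf x}_t=\mathbf x_t$ and $\tilde{\mathbf y}_t=\mathbf y_t$ for all $t\ge t_0$. The agent does this simply by passing its real observations to $\pi$.

Let $\kappa=\min\{1,\Delta/(2\beta)\}$. After the first action, the priors $p=bP^{\mathbf a_s}$ and $\tilde p=\tilde bP^{\mathbf a_s}$ lie in $\mathcal Q$ and differ by at most $\Delta/2$ in each coordinate. So $\tilde p\ge(1-\kappa)p$. With probability $1-\kappa$ the agent merges at time $s+1$. Otherwise it privately draws $\tilde{\mathbf x}_{s+1}$ from $(\tilde p-(1-\kappa)p)/\kappa$.

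At a time $t$ when it has not merged, the agent knows $\tilde{\mathbf x}_t$ and simulates $\tilde{\mathbf y}_t\sim O(\cdot|\tilde{\mathbf x}_t)$. After acting, it merges at time $t+1$ with probability $\beta$. Otherwise it draws $\tilde{\mathbf x}_{t+1}$ from

$$
\frac{P(\cdot|\tilde{\mathbf x}_t,\mathbf a_t)-\beta\,\mathbf b_tP^{\mathbf a_t}}{1-\beta},
$$

which is a distribution by A2.

For (i), note that $\tilde{\mathbf x}_{s+1}$ has law $\tilde p$. At a later unmerged time $t$, condition on everything that the agent has observed or generated, which includes the virtual past. The real state $\mathbf x_{t+1}$ then has law $\mathbf b_tP^{\mathbf a_t}$. Averaging over the decision to merge gives $\tilde{\mathbf x}_{t+1}$ the law $P(\cdot|\tilde{\mathbf x}_t,\mathbf a_t)$. After merging, the real dynamics supply this law. In all cases the virtual observation is emitted by the virtual state.

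For (ii), the first attempt fails with probability $\kappa$, and a failure leads to $1/\beta$ unmerged times on average.

For (iii), if the first attempt succeeds, Lemma 5 bounds the sum by $\Delta/\beta^2$. If it fails, the unmerged times contribute at most $2/\beta$ on average, and by Lemma 5 the later times contribute at most $2/\beta$. The total is at most $\Delta/\beta^2+4\kappa/\beta\le3\Delta/\beta^2$. □

*Proof of Proposition 3.* We first cut the run of each reference policy at random times whose law does not depend on the policy. This is a form of the splitting of Nummelin (1978), which Gilks et al. (1998) used to choose adaptation times in Monte Carlo simulation.

Run $\pi$, and let $\mathbf p_t\in\mathcal Q$ be its prior at time $t\ge2$. *Mark* time $t$ with probability

$$
h\,\frac{d\nu_{\mathbf p_t}}{d(\mathbf p_tO)}(\mathbf y_t)\le\frac hu\le\frac1{2N}, \tag{12}
$$

and give the mark the label $\psi_{\mathbf p_t}^{-1}(\mathbf y_t)$. Given the earlier observations, actions and marks, the joint law of a mark and $\mathbf y_t$ is $h\nu_{\mathbf p_t}$. So a mark occurs with probability $h$ and has a label with law $\nu$, independently of that past.

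Consequently, the history conditioned on a mark at time $s$ with label $\xi$ can be sampled as follows: draw the history up to $\mathbf a_{s-1}$ from its unconditional law, then set $\mathbf y_s=\psi_{\mathbf p_s}(\xi)$. For $s=1$ we just draw the initial prior and the first observation.

Let $g^\pi(s,\xi)$ be the expected reward of $\pi$ after such a history, from time $s$ until just before the next mark. It lies in $[0,\min\{T,1/h\}]$. Let $\bar g^\pi(s)$ be its average over $\xi\sim\nu$. Cutting the run at its marks gives

$$
R_T^\pi=g^\pi(1,\text{blank})+h\sum_{t>1}\bar g^\pi(t). \tag{13}
$$

The plan for $\pi$ and $\zeta=(s,b,\xi)$ samples a virtual history in this way and follows it by Lemma 6. Its coins are the marks (12) of the virtual run, and it leaves the label of the mark at which it stops. By Lemma 6(i), (S1) holds, and the new label $\boldsymbol\xi'$ has law $\nu$ independently of $\mathbf s'$.

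It remains to check (S2). Define

$$
\Delta(b,\xi)=\sup_{p\in\mathcal Q}\|b-B(p,\psi_p(\xi))\|_1,\qquad\Delta(b,\text{blank})=2,
$$

and

$$
F^\pi(s,b,\xi)=g^\pi(s,\xi)+h\sum_{t>s}\bar g^\pi(t)-\frac{2\Delta(b,\xi)}{\beta^2}.
$$

We have $|F^\pi|\le2T$ because $4/\beta^2\le N\le T$. By (13), $F^\pi=R_T^\pi-4/\beta^2$ when $s=1$. Clearly $F^\pi\le0$ when $s>T$.

The sampled virtual belief is within $\Delta(b,\xi)$ of $b$. So the real and virtual expected rewards at time $s$ differ by at most $\Delta(b,\xi)/2$. Later rewards differ only when the states do. By Lemma 6(ii),

$$
\mathbb E_\zeta^\pi[\mathbf R]\ge g^\pi(s,\xi)-\Delta(b,\xi)/\beta^2 . \tag{14}
$$

Now run the plan of any $\pi'$, and imagine that the real and virtual runs continue after it stops. Given these runs, it stops at any particular time with probability at most $1/(2N)\le\beta^2/6$. Lemma 6(iii) therefore gives

$$
\mathbb E^{\pi'}_\zeta\|\mathbf b_{\mathbf s'}-\tilde{\mathbf b}_{\mathbf s'}\|_1\le\Delta(b,\xi)/2 .
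$$

The virtual belief $\tilde{\mathbf b}_{\mathbf s'}$ equals $B(p,\psi_p(\boldsymbol\xi'))$ for some $p\in\mathcal Q$. So by A3,

$$
\mathbb E_\zeta^{\pi'}\Delta(\mathbf b_{\mathbf s'},\boldsymbol\xi')\le\delta+\Delta(b,\xi)/2 .
$$

Finally, $h\sum_{t>s}\bar g^\pi(t)$ is the expected sum of $\bar g^\pi$ over the points of a Bernoulli process of rate $h$ after time $s$. Conditioning on the first point shows that it is also the expectation of the first two terms of $F^\pi(\boldsymbol\zeta')$. Hence

$$
\mathbb E_\zeta^{\pi'}F^\pi(\boldsymbol\zeta')\ge h\sum_{t>s}\bar g^\pi(t)-\frac{2\delta+\Delta(b,\xi)}{\beta^2}.
$$

Adding (14) proves (S2) with $c=2\delta/\beta^2$. □

### 5.5 Proof of Proposition 4

Call $i$ the *mode* of the action $(i,\sigma)$. We pay for the report $\sigma$ by a proper scoring rule (Savage, 1971). An agent that changes mode at a separated belief must misreport, and this creates a switching cost. Define

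$$
f(x,\sigma)=\frac1n\sum_j\sigma_jv_j(x),\qquad\Gamma(b)=\frac1n\sum_j|\langle v_j,b\rangle|,\qquad\Gamma_i=\mathbb E_{\mathbf y\sim p_iO}\,\Gamma(B(p_i,\mathbf y)).
$$

We hide the better mode behind the multi-scale random walk of Dekel et al. (2014). Let $\rho(t)$ be $t$ with its lowest nonzero binary digit set to zero. Put $\mathbf W_0=0$, and obtain $\mathbf W_t$ by adding to $\mathbf W_{\rho(t)}$ an independent centered Gaussian with standard deviation $1/(8\ell)$. By their Lemma 2, each $\mathbf W_t$ is a sum of at most $\ell$ increments, and each time lies in at most $\ell$ of the intervals $(\rho(t),t]$, $t\le T$.

Let $\boldsymbol\chi$ be uniform on $\{0,1\}$ and let $\epsilon=\Phi/(32\ell^{3/2}T)\le1/32$. The rewards are the numbers

$$
r_t'(x,(i,\sigma))=\frac12+\frac{f(x,\sigma)-\Gamma_i}{16}+\mathbf W_t+\epsilon\,\mathbb I\{i=\boldsymbol\chi\},
$$

clipped to $[0,1]$. It suffices to bound the regret against $\pi_{\boldsymbol\chi}$ on average over $\boldsymbol\chi$ and $\mathbf W$.

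Clipping at time $t$ requires $|\mathbf W_t|>1/4$, which has probability at most $e^{-2\ell}\le T^{-2}$. It changes a reward by at most $|\mathbf W_t|$, and $\mathbb E\mathbf W_t^2\le1/64$. By Cauchy–Schwarz, scoring both the agent and $\pi_{\boldsymbol\chi}$ by $r'_t$ changes the average regret by at most $1/4$.

Write $\mathbf a_t=(\mathbf i_t,\boldsymbol\sigma_t)$ and $\mathbf i_0=0$. Given the entire past, $\mathbf y_t$ and $\mathbf a_t$, the state has law $\mathbf b_t=B(p_{\mathbf i_{t-1}},\mathbf y_t)$. The loss from misreporting is

$$
\mathbf l_t=\Gamma(\mathbf b_t)-\langle\mathbf b_t,f(\cdot,\boldsymbol\sigma_t)\rangle=\frac2n\sum_{j:\ \boldsymbol\sigma_{t,j}\ne\operatorname{sg}_j(\mathbf b_t)}|\langle v_j,\mathbf b_t\rangle|\in[0,2].
$$

Let $Z=\sum_t\mathbb E\,\mathbf l_t$. Since $\mathbb E\,\Gamma(\mathbf b_t)=\mathbb E\,\Gamma_{\mathbf i_{t-1}}$, the agent's expected unclipped reward telescopes to

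$$
\frac T2+\frac{\Gamma_0-\mathbb E\,\Gamma_{\mathbf i_T}-Z}{16}+\epsilon\sum_t\mathbb P[\mathbf i_t=\boldsymbol\chi].
$$

The same formula holds for $\pi_{\boldsymbol\chi}$, which has $\mathbf l_t=0$ for $t\ge2$. So the average regret is at least

$$
\frac Z{16}+\epsilon\sum_t\mathbb P[\mathbf i_t\ne\boldsymbol\chi]-\frac12 . \tag{15}
$$

If $Z\ge\Phi$ we are done, so suppose that $Z<\Phi$. Let $\mathbf n_{\rm sw}$ count the times with $\mathbf i_t\ne\mathbf i_{t-1}$. At such a time, the report is the sign vector of a belief in $\mathcal B_{1-\mathbf i_{t-1}}$. So $\mathbf l_t\ge2\lambda/n$ whenever $\mathbf b_t$ is $\lambda$-separated. By the definition of $\Phi$,

$$
1+\mathbb E\,\mathbf n_{\rm sw}\le1+\upsilon T+\frac{nZ}{2\lambda}\le\frac{4T^2}{\Phi^2}. \tag{16}
$$

Put $\mathbf U_t=\mathbf W_t+\epsilon\,\mathbb I\{\mathbf i_t=\boldsymbol\chi\}$. Let $Q_\chi$ be the law of the transcript $(\mathbf x_t,\mathbf y_t,\mathbf a_t,\mathbf U_t)_{t\le T}$ given $\boldsymbol\chi=\chi$. The transcript determines everything the agent is shown. Thus $(\mathbf x_t,\mathbf y_t,\mathbf a_t)$ has the same conditional law given the past under $Q_0$ and $Q_1$.

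Given these as well, $\mathbf U_t$ is Gaussian with variance $1/(64\ell^2)$. Its means under $Q_0$ and $Q_1$ agree unless $\rho(t)=0$ or $\mathbf i_t\ne\mathbf i_{\rho(t)}$, and they never differ by more than $2\epsilon$. There are at most $\ell(1+\mathbf n_{\rm sw})$ such times. The chain rule gives

$$
D(Q_\chi\|Q_{1-\chi})\le128\,\epsilon^2\ell^3\,\mathbb E[1+\mathbf n_{\rm sw}\mid\boldsymbol\chi=\chi].
$$

Take the $\chi$ with the smaller right side. By Pinsker's inequality and (16), the total variation distance between $Q_0$ and $Q_1$ is at most $16\epsilon\ell^{3/2}T/\Phi=1/2$. Hence $\mathbb P[\mathbf i_t\ne\boldsymbol\chi]\ge1/4$ for every $t$, and (15) is at least $\epsilon T/4-1/2=\Phi/(128\ell^{3/2})-1/2$. □

## A Proofs of Theorems 3(b) and 4(b)

In both constructions $p_0$ is uniform and $p_1(x)$ is proportional to $e^{\alpha_x}$, with $\alpha_x\in[0,1/2]$. So the kernel (6) satisfies A2 with $\beta=1/(2S)$.

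*Proof of Theorem 3(b).* For each symbol $y$ with $\delta_y>0$, let $z_y$ and $w_y$ be distinct states with the largest and second largest values of $O(y|\cdot)$. Put $g=1/(9Y^2)$.

We choose the $\alpha_x$ so that the following holds for every such $y$, every $i$, and every symbol $y'$ that both $z_y$ and $w_y$ can emit: the values of $\ln(b(w_y)/b(z_y))$ at $B(p_i,y)$ and at $B(p_{1-i},y')$ differ by more than $g$. There are at most $2Y^2$ requirements, and each excludes an interval of length $2g$ for $\alpha_{w_y}-\alpha_{z_y}$. Independent uniform choices in $[0,1/2]$ violate one of them with probability at most $8Y^2g<1$. So a valid choice exists.

For each $b=B(p_i,y)$ with $\delta_y>0$, abbreviate $z=z_y$ and $w=w_y$, and put $\varrho=b(w)/b(z)\le e^{1/2}$. Include the two tests

$$
\tfrac12\left(e_w-\varrho e^{g}e_z\right),\qquad\tfrac12\left(\varrho e^{-g}e_z-e_w\right).
$$

Their entries lie in $[-1,1]$. At $b$ both have value at most $-g\,b(w)/4$, and $b(w)\ge\delta_y/(2S)$. If both were negative at some $b'\in\mathcal B_{1-i}$, we would have

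$$
\varrho e^{-g}b'(z)<b'(w)<\varrho e^gb'(z).
$$

Then $b'(z)$ and $b'(w)$ would be positive, with a ratio that our choice excludes. Hence $b$ is $g\delta_y/(8S)$-separated.

Add zero vectors to make $n=4Y$. The resulting POMDP has at most $2Y$ actions and does not depend on $T$.

Write $\Psi=\Psi_T(O)$. By (1), every symbol satisfies $u_y\le T/\Psi^2$ or $\delta_y\ge\Psi^3/T^2$. So Proposition 4 applies with

$$
\upsilon=\frac{YT}{\Psi^2},\qquad\lambda=\frac{\Psi^3}{72\,SY^2T^2}.
$$

Here $\lambda\le1$, because some symbol has $u_y\ge1/Y$ and so $\Psi\le\max\{\sqrt{YT},T^{2/3}\}$. We obtain $\Phi\ge\Psi/(7S^{1/3}Y)$, which proves the claim. □

*Proof of Theorem 4(b).* Affine dependence gives numbers $c_x$ with

$$
\sum_xc_x=0,\qquad\sum_xc_x\mu_x=0,\qquad\sum_x|c_x|=1 .
$$

Put $\alpha_x=\frac12\mathbb I\{c_x>0\}$ and $L_x(b)=\ln(b(x)/b(1))$. For every observation $y$,

$$
\sum_xc_xL_x(B(p,y))=\sum_xc_x\ln p(x)-\frac12\sum_xc_x\|\mu_x\|_2^2 .
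$$

The right side does not involve $y$, and its values at $p_0$ and $p_1$ differ by $1/4$. So for any $b\in\mathcal B_i$ and $b'\in\mathcal B_{1-i}$, some $x\ne1$ has $|L_x(b)-L_x(b')|\ge1/4$.

Each $L_x(B(p_i,y))$ is affine in $y$. By the Gaussian tail bound there is an $\bar L=\mathcal O(\sqrt{\ln T})$ such that, under either prior, the belief has $\max_x|L_x|\le\bar L$ with probability at least $1-1/T$. Take the tests

$$
\frac{e_x-e^{k/8}e_1}{1+e^{k/8}},\qquad x\ne1,\quad k\in\mathbb Z,\quad|k|\le8\bar L+2 .
$$

Their signs locate each $L_x$ on a grid. So $n=\mathcal O(\sqrt{\ln T})$, and there are at most $2(16\bar L+6)^{S-1}$ actions.

Let $b\in\mathcal B_i$ have $\max_x|L_x(b)|\le\bar L$, let $b'\in\mathcal B_{1-i}$, and choose $x$ as above. Some grid point $k/8$ lies strictly between $L_x(b)$ and $L_x(b')$, at distance between $1/16$ and $3/16$ from $L_x(b)$. The corresponding test has different signs at $b$ and $b'$. All coordinates of $b$ are at least $e^{-2\bar L}/S$, so the test has absolute value at least $e^{-\mathcal O(\sqrt{\ln T})}$ at $b$.

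Proposition 4 with $\upsilon=1/T$ and $\lambda=e^{-\mathcal O(\sqrt{\ln T})}$ completes the proof. □
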